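\documentclass[onecolumn]{article}
\usepackage{algorithm,algcompatible}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xmin}{x^{\star}}
\newcommand{\pmin}{p^{\star}}
\newcommand{\smin}{s^{\star}}
\newcommand{\reg}{\mathrm{\mathbf{Reg}}^d_T}
\newcommand{\polylog}{\mathrm{polylog}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\Large\bf Douglas-Rachford splitting without condition numbers\\ for sparse time-varying optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Douglas-Rachford splitting tracks the solution of a time-varying quadratic problem with $\ell_1$ regularization by using one matrix inversion and a few matrix-vector products per sample. However, its contraction factor tends to one as the condition number grows, and compressed measurements make this number huge or infinite. In this paper, we show that essentially the same budget divides the error bound by four, whatever the data. Specifically, we develop a rescaled, coordinate-wise splitting that reaches accuracy $\varepsilon$ in dimension $n$ with $O(\log(n/\varepsilon))$ inversions, each followed by $O(n^2\log^2n)$ operations. With $m$ measurements, the work after each inversion is nearly linear in $nm$. A second variant needs only $O(\sqrt n)$ back-substitutions per factorization. The results hold for linear programs and monotone linear complementarity problems as well. Hence, these are solved deterministically in matrix multiplication time, for every value of the exponent $\omega>2$. Finally, we obtain a dynamic regret bound that depends on the strong convexity only logarithmically.
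\end{abstract}

\section{Introduction}
Several estimation and control tasks require solving, at each sampling instant, a quadratic problem with $\ell_1$ regularization whose data change in time. Examples are dynamic compressed sensing, identification of parsimonious models, and sparse predictive control; see \cite{fos20} and the survey \cite{bal26}. Since the time between samples is short, online algorithms run a few iterations of a static method on each problem. Their dynamic regret is then governed by how much these iterations contract the error \cite{mok16}.

In \cite{fos20}, Fosson proposes O-DR, an online version of the Douglas-Rachford (DR) splitting \cite{lio79}. At each sample, O-DR inverts an $n\times n$ matrix and multiplies by the inverse $r$ times. Its regret bound contains the factor $1/(1-\delta^r)$, where the contraction parameter satisfies $\delta\geq1-2\sigma$ and $\sigma$ is the modulus of strong convexity. With compressed measurements, $\sigma$ is due only to a Tikhonov term. In the first experiment of \cite{fos20}, $\sigma=10^{-6}$, and the factor is at least $5\cdot10^5/r$. For the Lasso, $\sigma=0$ and the bound does not apply. Even with the best step size, the worst-case rate of DR requires order $\sqrt\kappa$ iterations to halve the error, $\kappa$ being the condition number \cite{gis17}.

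Interior point methods are insensitive to $\kappa$. On the other hand, their guarantees require order $\sqrt n$ iterations to halve the error, each one with a new matrix \cite{ren88,koj89}. A long line of work, from \cite{kar84} to \cite{coh21,jia21}, amortizes these changes by maintaining the inverse under updates. It is then natural to ask whether the changes are needed: can a single matrix, with little additional work, reduce the error by a constant factor on every instance?

The goal of this paper is to prove that it can. We organize the computation in \emph{epochs}. Each epoch divides the error bound by four, with no assumption of strong convexity, restricted isometry, or non-degeneracy. We prove that an epoch can be performed in each of the following ways:
\begin{itemize}
\item[(i)] with one inversion and $O(n^2\log^2n)$ further operations, deterministically;
\item[(ii)] with one inversion in low-rank form and $nm\,\polylog(n)$ further operations, with high probability, if there are $m\leq n$ measurements;
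\item[(iii)] with one factorization, $O(\sqrt n)$ back-substitutions and $O(n^{3/2})$ further operations, deterministically.
\end{itemize}
The cost in (i) is that of one sample of O-DR with $r=O(\log^2n)$. Accordingly, we obtain a regret bound in which $1/(1-\delta^r)$ is replaced by a logarithm.

The consequences go beyond tracking. Let $\omega>2$ be any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. By (i), linear programs and monotone linear complementarity problems cost $O(n^\omega)$ operations per bit of accuracy. This removes the additional terms, such as $n^{2+1/6}$ and $n^{2+1/18}$, from the bounds in \cite{coh21,bra20,jia21}. By (ii), the Lasso with $m$ measurements and linear programs with $m$ equality constraints cost $nm^{\omega-1}\polylog(n)$ per bit. For moderately rectangular matrices, this is polynomially smaller than the bounds known to us, already with the current value of $\omega$.

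The key idea is the following. In the metric that we use, the solution has $\ell_1$ norm $O(n)$, but a few of its entries may be large. These entries are what slows DR down. We therefore update each coordinate with a frequency proportional to its current size. The sum of the frequencies is itself a Lyapunov function, which bounds the total work.

The paper is organized as follows. In Section \ref{sec:ps}, we state the problem. In Section \ref{sec:outer}, we reduce it to a sequence of epochs. In Section \ref{sec:cdr}, we present the coordinate-wise splitting, which is analyzed in Section \ref{sec:an}. Section \ref{sec:ldr} is devoted to (iii), and Section \ref{sec:reg} to the dynamic regret. Conclusions follow.

\section{Problem statement}\label{sec:ps}
As in \cite{fos20}, we consider the problems
\begin{equation}\label{prob}
\min_{x\in\R^n}f_t(x),\qquad f_t(x):=\frac12x^TQ_tx+\phi_t^Tx+\lambda\|x\|_1,\qquad t=0,\dots,T,
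\end{equation}
where $\lambda>0$. We only require that $Q_t$ is symmetric positive semidefinite and that a minimizer $\xmin_t$ exists. We speak of the \emph{compressed case} when $Q_t=A_t^TA_t+\sigma I$, with given $A_t\in\R^{m,n}$, $m\leq n$, and $\sigma\geq0$. This includes the Lasso and the Elastic-net. Until Section \ref{sec:reg}, we deal with a single problem and omit $t$. Inequalities and scalar functions of vectors are component-wise, and $\one$ is the vector of ones.

\subsection{Complementarity form}
Let $N\geq2$, and let $\M\subset\R^N\times\R^N$ be an affine subspace of dimension $N$ which is \emph{monotone}, that is, $(p-p')^T(s-s')\geq0$ for all $(p,s),(p',s')\in\M$. We look for
\begin{equation}\label{lcp}
(\pmin,\smin)\in\M,\qquad\pmin\geq0,\quad\smin\geq0,\quad p^{\star T}\smin=0.
\end{equation}
\begin{assumption}\label{ass}
Problem \eqref{lcp} has a solution with $\|\pmin\|_\infty\leq B_p$ and $\|\smin\|_\infty\leq B_s$, where $B_p,B_s>0$ are known.
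\end{assumption}
We fix such a solution and define the linear function $\Psi(p,s):=p^T\smin+s^T\pmin$, which is used only in the analysis. By monotonicity, the \emph{gap} $p^Ts$ is convex on $\M$. Moreover,
\begin{equation}\label{psi}
\Psi(p,s)\leq p^Ts\ \text{ if }(p,s)\in\M,\qquad\Psi(p,s)\geq0\ \text{ if }p,s\geq0.
\end{equation}
Let $\Gamma=\mathrm{diag}(\gamma)$, with step sizes $\gamma>0$. The map $(p,s)\mapsto p+\Gamma s$ is injective on $\M$ by monotonicity, hence bijective onto $\R^N$. The \emph{resolvent} is the affine map $z\mapsto p$ defined by
\begin{equation}\label{res}
p+\Gamma s=z,\qquad(p,s)\in\M.
\end{equation}
We consider the following three instances.

\subsubsection{Quadratic problems with $\ell_1$ regularization}
For Problem \eqref{prob}, we set $N=2n$, $p=(p^+,p^-)$, $x=p^+-p^-$, and
\[
\Phi(p):=\tfrac12x^TQx+\phi^Tx+\lambda\one^Tp.
\]
Let $\M$ be the graph of $\nabla\Phi$, that is, $s=(\lambda\one+g,\lambda\one-g)$ with $g=Qx+\phi$. By the optimality conditions, the positive and negative parts of $\xmin$ solve \eqref{lcp}. If $\|\xmin\|_\infty\leq M$, Assumption \ref{ass} holds with $B_p=M$ and $B_s=2\lambda$. With
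\[
D=\mathrm{diag}(\gamma^++\gamma^-)^{-1},\qquad v=z^+-z^--\lambda(\gamma^+-\gamma^-),
\]
equation \eqref{res} is solved by
\begin{equation}\label{lassores}
x=(Q+D)^{-1}(Dv-\phi),\qquad g=D(v-x),\qquad p=z-\Gamma s.
\end{equation}
This is the linear step of O-DR, with $D$ in place of the identity.

\subsubsection{Linear programs}
Consider $\min\{c^Tp:Ap=b,\ p\geq0\}$, where $A\in\R^{m,N}$ has full row rank. We take $\M=\{(p,c-A^Ty):Ap=b,\ y\in\R^m\}$. Then, $p^Ts$ is the duality gap, and the resolvent is a weighted projection.

\subsubsection{Monotone linear complementarity problems}
Here $\M=\{(p,Wp+q)\}$, where $W+W^T$ is positive semidefinite. This includes the optimality conditions of convex quadratic programs.

\subsection{Performance metrics}
We count operations on real numbers, with square roots, exponentials, logarithms and random draws at unit cost. In the three instances, the resolvent is computed explicitly in $O(N^\omega)$ operations, by one matrix inversion \cite{bun74} and matrix products.

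We say that $\M$ has \emph{rank $m$} in the compressed case and for linear programs. In both, the linear part of the resolvent has the form
\begin{equation}\label{lowrank}
K_0+UV^T,\qquad U,V\in\R^{N,m},
\end{equation}
where $K_0$ has at most two non-zero entries per column. For \eqref{lassores}, this follows from the Woodbury formula. The representation \eqref{lowrank} requires one $m\times m$ inversion and $O(Nm^{\omega-1})$ operations in total.

In the online setting, the action $x_t$ is played before $f_t$ is revealed. The dynamic regret is $\reg:=\sum_{t=1}^T\big(f_t(x_t)-f_t(\xmin_t)\big)$.

\subsection{Summary of previous literature on complexity}
In Table \ref{tab}, we report the cost of reducing the error bound by a constant factor. With schoolbook multiplication, our dense bounds do not improve on partial updating \cite{koj89,vai90}. The difference is that the work outside the inversion is now nearly linear, so that any faster inversion carries over in full. For example, let $\omega=2.372$ \cite{alm25} and $n=m^{1.05}$. The previous bounds in the table are about $m^{2.49}$ or larger, while ours is below $m^{2.43}$.

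\begin{table}[ht]
\centering
\caption{Cost per bit of accuracy, up to subpolynomial factors. LP and LCP denote linear programs and monotone linear complementarity problems; $\alpha_0$ is the dual exponent of matrix multiplication.}\label{tab}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{|c|c|l|l|}
\hline
&Problem&Use of matrices&Operations\\\hline
\cite{gis17,fos20}&\eqref{prob}, $\kappa<\infty$&one inverse overall&$n^2\sqrt\kappa$\\\hline
\cite{ren88}&LP&$\sqrt n$ factorizations&$n^{\omega+1/2}$\\\hline
\cite{koj89,vai90}&LCP, LP&$n$ rank-one updates&$n^3$\\\hline
\cite{coh21,lee19,bra20}&LP; Lasso in \cite{lee19}&inverse maintenance&$n^\omega+n^{2.5-\alpha_0/2}+n^{2+1/6}$\\\hline
\cite{jia21}&LP&inverse maintenance&$n^\omega+n^{2.5-\alpha_0/2}+n^{2+1/18}$\\\hline
\cite{bra21}&LP, rank $m$&inverse maintenance&$nm+m^{2.5}$\\\hline
Theorem \ref{th:c}(a)&\eqref{prob}, LP, LCP&one inverse&$n^\omega$\\\hline
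Theorem \ref{th:c}(b)&\eqref{prob}, LP, rank $m$&one inverse&$nm^{\omega-1}$\\\hline
Theorem \ref{th:l}&\eqref{prob}, LP, LCP&one factorization&$\sqrt n$ back-substitutions $+\,n^{3/2}$\\\hline
\end{tabular}}
\end{table}

\section{Reduction to epochs}\label{sec:outer}
We say that a triple $(\bar p,\bar s,\mu)$, with $\mu>0$, is \emph{centered} if
\begin{equation}\label{centered}
\bar p,\bar s>0,\qquad\bar p_i\bar s_i\geq\mu\ \text{ for all }i,\qquad\Psi(\bar p,\bar s)\leq7N\mu.
\end{equation}
The pair $(\bar p,\bar s)$ need not belong to $\M$. An \emph{epoch} is a procedure that, given a centered triple, returns $(p^e,s^e)\in\M$ such that
\begin{itemize}
\item[(E1)] $(p^e)^Ts^e\leq N\mu$;
\item[(E2)] $\bar p'=(\bar p+7p^e)/8$ and $\bar s'=(\bar s+7s^e)/8$ are positive, and $\bar p'_i\bar s'_i\geq\mu/4$ for all $i$.
\end{itemize}
Epochs are chained as in Algorithm \ref{alg:outer}.

\begin{algorithm}
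\caption{Outer loop for Problem \eqref{lcp}}\label{alg:outer}
\begin{algorithmic}[1]
\STATEx {\bf input}: $B_p$, $B_s$, number of epochs $k\geq1$
\STATEx {\bf output}: an approximate solution $(\tilde p,\tilde s)$
\STATE $\bar p=B_p\one$, $\bar s=B_s\one$, $\mu=B_pB_s$
\FOR{$j=1,\dots,k$}
\STATE obtain $(p^e,s^e)$ by an epoch from $(\bar p,\bar s,\mu)$
\STATE $\bar p\leftarrow(\bar p+7p^e)/8$, $\ \bar s\leftarrow(\bar s+7s^e)/8$, $\ \mu\leftarrow\mu/4$
\ENDFOR
\STATE $(\tilde p,\tilde s)=\left[(\bar p,\bar s)-8^{-k}(B_p\one,B_s\one)\right]/(1-8^{-k})$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop}
Under Assumption \ref{ass}, all the triples in Algorithm \ref{alg:outer} are centered. The output belongs to $\M$ and satisfies
\begin{equation}\label{out}
\tilde p\geq-4^{-k}B_p\one,\qquad\tilde s\geq-4^{-k}B_s\one,\qquad\tilde p^T\tilde s\leq8NB_pB_s4^{-k}.
\end{equation}
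For Problem \eqref{prob}, the point $\tilde x=\tilde p^+-\tilde p^-$ satisfies
\begin{equation}\label{fgap}
f(\tilde x)-f(\xmin)\leq40\,n\lambda M\,4^{-k}.
\end{equation}
\end{proposition}
\begin{proof}
The first triple is centered, since $\Psi\leq2NB_pB_s$. If a triple is centered, \eqref{psi} and (E1) give $\Psi(\bar p',\bar s')\leq\frac78N\mu+\frac78N\mu=7N\frac\mu4$. Together with (E2), this shows that the next triple is centered.

The output is the convex combination of the results of the epochs $j=1,\dots,k$ with weights $\frac78\,8^{j-k}/(1-8^{-k})\leq8^{j-k}$. Hence, it belongs to $\M$, and by convexity of the gap
\[
\tilde p^T\tilde s\leq NB_pB_s\sum_{j=1}^k8^{j-k}4^{1-j}\leq8NB_pB_s4^{-k}.
\]
The lower bounds in \eqref{out} follow from $\bar p,\bar s>0$ and $1/(8^k-1)\leq4^{-k}$.

For Problem \eqref{prob}, convexity of $\Phi$ and \eqref{out} yield
\[
\Phi(\tilde p)-\Phi(\pmin)\leq\tilde s^T(\tilde p-\pmin)\leq9NB_pB_s4^{-k}.
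\]
Moreover, $\Phi(\pmin)=f(\xmin)$ and $\|\tilde x\|_1\leq\one^T\tilde p+2NB_p4^{-k}$. Since $B_s=2\lambda$, we obtain $f(\tilde x)-f(\xmin)\leq10NB_pB_s4^{-k}$, which is \eqref{fgap}.
\end{proof}
In particular, $k=O(\log(n/\varepsilon))$ epochs give $f(\tilde x)-f(\xmin)\leq\varepsilon\lambda M$.

\section{C-DR: Coordinate-wise Douglas-Rachford splitting}\label{sec:cdr}
In this section, we present an epoch that uses a single resolvent. Given a centered triple, we set $\gamma_i=\bar p_i/\bar s_i$ and change variables:
\begin{equation}\label{scale}
p_i\mapsto p_i/\sqrt{\mu\gamma_i},\qquad s_i\mapsto s_i\sqrt{\gamma_i/\mu}.
\end{equation}
This preserves monotonicity and the form \eqref{lowrank}, and it divides $\Psi$ and all the products $p_is_i$ by $\mu$. Hence, during the epoch we can assume that
\begin{equation}\label{normal}
\mu=1,\qquad\bar p=\bar s\geq\one,\qquad\Psi(\bar p,\bar s)\leq7N.
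\end{equation}
Let $J$ be the resolvent with unit step sizes in the new variables.

The algorithm has an internal clock $\tau\in[0,7H]$, where $H:=2\log(10N)$. It keeps a state $\theta\in\R^N$ and a held copy $\hat\theta$, both initially zero. The held copy determines
\begin{equation}\label{vars}
u=\exp(\hat\theta),\quad z=2\cosh\hat\theta,\quad p=J(z),\quad s=z-p,\quad d=p-u,
\end{equation}
so that $(p,s)\in\M$. The state evolves according to
\begin{equation}\label{flow}
\frac{\mathrm d\theta}{\mathrm d\tau}=d.
\end{equation}
To \emph{refresh} coordinate $i$ means to set $\hat\theta_i=\theta_i$. Between refreshes, the vectors in \eqref{vars} are constant, and \eqref{flow} is integrated exactly. The epoch returns the time average of $(p,s)$.

The relation with DR is as follows. Let $y=2\sinh\hat\theta$. Then, $u$ is the proximal point of the barrier $-\sum_i\log u_i$ at $y$, and $z=2u-y$. Thus, $d=J(2u-y)-u$ is the usual DR displacement of $y$. By \eqref{flow}, the quantity $2\sinh\theta_i$ moves along this displacement at a speed close to $z_id_i$. Large coordinates move faster, and they must be refreshed more often.

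We call \emph{load} of coordinate $i$ the integral of
\[
\Lambda_i:=z_i+d_i^2
\]
since its last refresh, or since $\tau=0$ if there is none. A schedule with finitely many refreshes is \emph{admissible} on $[0,\tau]$ if no load exceeds $1/2$ in this interval. The simplest admissible schedule is given in Algorithm \ref{alg:cdr}.

\begin{algorithm}
\caption{C-DR epoch}\label{alg:cdr}
\begin{algorithmic}[1]
\STATEx {\bf input}: a centered triple, normalized by \eqref{scale}
\STATEx {\bf output}: the average of $(p,s)$ over $[0,7H]$
\STATE compute the affine map $J$; set $\tau=0$ and $\theta=\hat\theta=b=0$
\WHILE{$\tau<7H$}
\STATE bring $u,z,p,s,d$ up to date according to \eqref{vars}
\STATE $\alpha=\min\left\{7H-\tau,\ \min_i\,(\frac12-b_i)/\Lambda_i\right\}$
\STATE $\theta\leftarrow\theta+\alpha d$, $\ b\leftarrow b+\alpha\Lambda$, $\ \tau\leftarrow\tau+\alpha$
\STATE for each $i$ with $b_i=\frac12$, set $\hat\theta_i=\theta_i$ and $b_i=0$
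\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Related literature}
Alternating a first-order method with changes of metric is the principle of rescaling algorithms \cite{chu15,hob17,dad20}. In their analyses, the number of rescalings grows with the dimension. Splitting is applied to barrier problems in \cite{lin21}, and its relation with interior point steps is studied in \cite{per26}. In \cite{xio24}, a metric taken from the central path is shown to improve a primal-dual first-order method, while in \cite{zha26} the metric of a splitting is learned online.

Coordinate-wise DR iterations are analyzed in \cite{com15}, and the hyperbolic parametrization is the mirror map of \cite{gha20}. The closest ideas for the inner loop are in \cite{car20}, where matrix games are solved by sampling coordinates according to the iterate and to squared entries. Finally, Lemma \ref{lem:sample} below uses a tree of sketches, a device employed for linear programs in \cite{don21}. To the best of our knowledge, none of these works obtains a constant contraction from one inverse and nearly linear additional work.

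\section{Complexity analysis for C-DR}\label{sec:an}
We proceed through some intermediate results. The first one shows that holding the coordinates costs at most half of the energy dissipated by \eqref{flow}.
\begin{lemma}\label{lem:energy}
If the schedule is admissible on $[0,\tau]$, then $\|\theta-\hat\theta\|_\infty<1/2$ on this interval, and
\begin{equation}\label{energy}
\int_0^\tau p^Ts+\sum_{i=1}^N\big(2\cosh\theta_i(\tau)-2\big)+\frac12\int_0^\tau\|d\|_2^2\leq N\tau.
\end{equation}
\end{lemma}
\begin{proof}
Since $p_i=u_i+d_i$ and $s_i=u_i^{-1}-d_i$, we have
\begin{equation}\label{product}
p_is_i=1-2d_i\sinh\hat\theta_i-d_i^2.
\end{equation}
Cut $[0,\tau]$ at the refreshes of $i$, and consider one piece $I$, of length $\ell$. On $I$, the state $\theta_i$ goes from $\hat\theta_i$ to $\hat\theta_i+\Delta$, where $\Delta=\int_Id_i$. By admissibility, $z_i\ell\leq\frac12$ and $\int_Id_i^2\leq\frac12$. Since $z_i\geq2$, the Cauchy-Schwarz inequality gives
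\[
\Delta^2\leq\ell\int_Id_i^2\leq\frac18.
\]
The same holds for each initial part of $I$, which proves the first claim.

Between $\hat\theta_i$ and $\hat\theta_i+\Delta$, the second derivative of $2\cosh$ is at most $z_ie^{|\Delta|}\leq2z_i$. Therefore,
\[
2\cosh(\hat\theta_i+\Delta)-2\cosh\hat\theta_i-2\Delta\sinh\hat\theta_i\leq z_i\Delta^2\leq\frac12\int_Id_i^2.
\]
By integrating \eqref{product} and using this bound, we obtain
\[
\int_Ip_is_i+2\cosh(\hat\theta_i+\Delta)-2\cosh\hat\theta_i+\frac12\int_Id_i^2\leq\ell.
\]
The sum over the pieces and the coordinates is \eqref{energy}.
\end{proof}

Next, we bound the first term of \eqref{energy} from below. This gives both correctness and a bound on the work.
\begin{lemma}\label{lem:epoch}
If the schedule is admissible on $[0,\tau]$, with $\tau\leq7H$, then
\begin{equation}\label{load}
\int_0^\tau\sum_{i=1}^N\Lambda_i\leq L:=256H^2N.
\end{equation}
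If $\tau=7H$, the average of $(p,s)$ belongs to $\M$ and satisfies (E1) and (E2).
\end{lemma}
\begin{proof}
Let us define
\begin{equation}\label{PS}
\begin{split}
P(\tau)&:=H\bar p+\int_0^\tau p=H\bar p+\theta(\tau)+\int_0^\tau u,\\
S(\tau)&:=H\bar s+\int_0^\tau s=H\bar s-\theta(\tau)+\int_0^\tau u^{-1}.
\end{split}
\end{equation}
As long as $\|\theta\|_\infty\leq H$, both vectors are non-negative by \eqref{normal}. Then, \eqref{psi} gives
\[
0\leq\Psi(P,S)\leq7HN+\int_0^\tau p^Ts,
\]
and from \eqref{energy} we get
\begin{equation}\label{budget}
\sum_{i=1}^N(2\cosh\theta_i-2)+\frac12\int_0^\tau\|d\|_2^2\leq14HN.
\end{equation}
Suppose that $\|\theta\|_\infty$ reaches $H$. At the first such time, the left-hand side of \eqref{budget} exceeds $100N^2-2$, while $14HN=28N\log(10N)\leq65N^2$. This is a contradiction. Hence, $\|\theta\|_\infty<H$ and \eqref{budget} hold throughout.

By Lemma \ref{lem:energy}, $z_i\leq4\cosh\theta_i$, so that $\sum_iz_i\leq28HN+4N\leq32HN$. Thus, the integral in \eqref{load} is at most $224H^2N+28HN\leq L$.

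Let $\tau=7H$. The average belongs to the affine set $\M$, and (E1) follows from \eqref{energy} and the convexity of the gap. By \eqref{PS}, $P\geq\int u>0$ and $S\geq\int u^{-1}>0$. The Cauchy-Schwarz inequality then gives $P_iS_i\geq(7H)^2$. Since $(\bar p',\bar s')=(P,S)/(8H)$, we obtain (E2).
\end{proof}

If $\M$ has rank $m$, we cannot afford to update all the loads after each refresh. We replace them by random clocks.
\begin{lemma}\label{lem:sample}
Let $\M$ have rank $m$, and let $\beta\in(0,\frac12)$. Given $J$ in the form \eqref{lowrank}, a randomized schedule performs an epoch with probability at least $1-\beta$, in $Nm\,\polylog(N/\beta)$ operations.
\end{lemma}
\begin{proof}
\emph{The ideal schedule.} Let $\nu=C\log(N/\beta)$, where $C$ is a large constant. We refresh each $i$ at random, with intensity $\nu\Lambda_i$. Equivalently, a coordinate is refreshed when its load reaches an independent exponential threshold with mean $1/\nu$, which is drawn anew each time. We stop at $\tau=7H$ or after $R=\lceil4\nu L\rceil$ refreshes.

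At most $N+R$ thresholds are drawn. Hence, the schedule is admissible except with probability $(N+R)e^{-\nu/2}$. As a function of $\int\sum_i\Lambda_i$, the number of refreshes is a Poisson process with rate $\nu$. By the Chernoff bound, it reaches $R$ by the value $L$ with probability at most $e^{-2\nu L}$. For large $C$, the two probabilities sum to at most $\beta/3$. Outside these events, Lemma \ref{lem:epoch} shows that the process reaches $\tau=7H$ and performs an epoch.

\emph{Implicit representation.} We write
\[
d=w+U\zeta,\qquad w=K_0z+J(0)-u,\qquad\zeta=V^Tz.
\]
A refresh changes $O(1)$ entries of $z$ and $w$, and $\zeta$ is updated in $O(m)$ operations. We maintain $\int\zeta$. We update $\int z_i$ and $\int w_i$ only when the integrand changes, and we store the time of that change. Then, any single $d_i$ or $\theta_i$ is available in $O(m)$ operations. At the end, the output is obtained in $O(Nm)$ operations, by applying $J$ to the average of $z$.

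\emph{Sampling.} We arrange the coordinates in a binary tree of depth $h=\lceil\log_2N\rceil$. For a node $I$, let $\Lambda_I=\sum_{i\in I}\Lambda_i$. We draw $G\in\R^{q,N}$ with independent centered Gaussian entries of variance $1/q$. At node $I$, we store $\sum_{i\in I}z_i$, $G_Iw_I$ and $G_IU_I$, where the subscript selects columns of $G$ and rows of $w$ and $U$. The tree is built in $O(Nqm)$ operations and updated in $O(hq)$ per refresh. The estimate
\[
\hat\Lambda_I:=\sum_{i\in I}z_i+\|G_Iw_I+G_IU_I\zeta\|_2^2
\]
costs $O(qm)$ operations. We call a held state $\hat\theta$ \emph{good} if $|\log(\hat\Lambda_I/\Lambda_I)|\leq1/(h+1)$ at all the nodes.

For a fixed vector $v$ and $\eta\in(0,1)$, the chi-square bound \cite[Chapter 2]{wai19} states that $\|Gv\|_2^2\in(1\pm\eta)\|v\|_2^2$ except with probability $2e^{-q\eta^2/8}$. Hence, for a suitable $q=O(h^2\log(NR/\beta))$, a fixed state is good except with probability $\beta/(3(R+1))$.

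We generate proposals with intensity $e^2\nu\hat\Lambda_{\rm root}$. For each proposal, we descend the tree, choosing between siblings with probabilities proportional to their estimates. Let $\pi_i$ be the probability of reaching leaf $i$, which is computed along the way. We refresh $i$ with probability $\Lambda_i/(e^2\hat\Lambda_{\rm root}\pi_i)$, and we abort if this ratio exceeds one.

In a good state, $\pi_i\geq e^{-2h/(h+1)}\Lambda_i/\Lambda_{\rm root}$. Thus, the ratio is at most one, and $i$ is refreshed with intensity exactly $\nu\Lambda_i$. For each fixed $G$, the simulated process therefore has the law of the ideal one, up to the first state that is not good. The ideal process is independent of $G$ and visits at most $R+1$ held states. By the union bound, a state that is not good occurs with probability at most $\beta/3$.

Finally, in a good state a proposal is accepted with probability $\Lambda_{\rm root}/(e^2\hat\Lambda_{\rm root})\geq e^{-3}$. If we abort after $100R$ proposals, the additional failure probability is $e^{-\Omega(R)}\leq\beta/3$. Each proposal costs $O(hqm)$ operations, and $R=O(N\log^3(N/\beta))$.
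\end{proof}

We can now prove the main result.
\begin{theorem}\label{th:c}
Under Assumption \ref{ass}, for each $k\geq1$, a point of $\M$ that satisfies \eqref{out}, and \eqref{fgap} in the case of Problem \eqref{prob}, is obtained by computing $k$ resolvents and
\begin{itemize}
\item[(a)] $O(kN^2\log^2N)$ further operations, deterministically;
\item[(b)] $kNm\,\polylog(kN/\beta)$ further operations, with probability at least $1-\beta$, if $\M$ has rank $m$.
\end{itemize}
The total costs are $O(kN^\omega)$ and $kNm^{\omega-1}\polylog(kN/\beta)$, respectively.
\end{theorem}
\begin{proof}
The schedule of Algorithm \ref{alg:cdr} is admissible, and each refresh uses up a load of exactly $1/2$. By applying \eqref{load} at the time of any refresh, we see that there are at most $2L=O(N\log^2N)$ refreshes. Hence, the algorithm terminates, and it performs an epoch by Lemma \ref{lem:epoch}.

A refresh changes one entry of $z$, so that $p$ is updated by using one column of the matrix of $J$. The rest of the loop costs $O(N)$ operations, and each pass but the last one contains a refresh. Then, (a) follows from Proposition \ref{prop}. For (b), we use Lemma \ref{lem:sample} with $\beta/k$ in each epoch.
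\end{proof}

\section{L-DR: Douglas-Rachford splitting with lazy step sizes}\label{sec:ldr}
If the data are sparse, one stores a factorization rather than an inverse. A coordinate update may then cost as much as a back-substitution, that is, a solve with the stored factors. For this case, we propose an epoch in which all the coordinates move together, and a few step sizes are changed on the way.

The procedure is reported in Algorithm \ref{alg:ldr}, where $\rho:=2\sqrt N$. Steps 3 and 5 form a relaxed DR iteration for the barrier problem. The running sums $(P,S)$ are kept above a floor, as in wide-neighborhood interior point methods \cite{ai05}. A coordinate is \emph{reset} when it touches the floor. As in the width reduction of \cite{chr11}, we count these events through an energy argument.

\begin{algorithm}
\caption{L-DR epoch}\label{alg:ldr}
\begin{algorithmic}[1]
\STATEx {\bf input}: a centered triple, with $p$ and $s$ divided by $\sqrt\mu$, so that $\mu=1$
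\STATEx {\bf output}: the average of the pairs $(p,s)$, with weights $\alpha$
\STATE $(P,S)=2\rho(\bar p,\bar s)$, $\ \tau=0$; for each $i$, $\gamma_i=P_i/S_i$ and $z_i=2\sqrt{\gamma_i}$
\WHILE{$\tau<14\rho$}
\STATE find $(p,s)\in\M$ such that $p+\Gamma s=z$
\STATE let $\alpha$ be the least among $\frac12$, $14\rho-\tau$, and the positive roots of
\[(P_i+\alpha p_i)(S_i+\alpha s_i)=\big(\rho+(\tau+\alpha)/2\big)^2,\qquad i=1,\dots,N\]
\STATE for each $i$, $z_i\leftarrow(1-\alpha)z_i+\alpha\sqrt{(p_i-\gamma_is_i)^2+4\gamma_i}$
\STATE $P\leftarrow P+\alpha p$, $\ S\leftarrow S+\alpha s$, $\ \tau\leftarrow\tau+\alpha$
\STATE for each $i$ with $P_iS_i=(\rho+\tau/2)^2$, reset $\gamma_i=P_i/S_i$, $z_i=(2+\rho)\sqrt{\gamma_i}$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

At the beginning of an iteration, each coordinate either is strictly above the floor or has just been reset. In the second case, the difference between the two sides in Step 4 vanishes at $\alpha=0$, with derivative $(\rho+\tau/2)(1+\rho)>0$. Therefore, $\alpha>0$ is well defined. By continuity,
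\begin{equation}\label{floor}
P,S>0,\qquad P_iS_i\geq(\rho+\tau/2)^2
\end{equation}
hold at all times. The next lemma shows that each reset dissipates a fixed amount of energy.

\begin{lemma}\label{lem:reset}
After any number of iterations, indexed by $j$, if coordinate $i$ has been reset $E_i$ times, then
\[
4\sum_j\alpha_j(1-p_{j,i}s_{j,i})\geq\rho^2E_i.
\]
\end{lemma}
\begin{proof}
We omit $i$ and cut the iterations at the resets. On a segment, $\gamma$ is constant. We set
\[
a_j=z_j/\sqrt\gamma,\qquad\xi_j=(p_j-\gamma s_j)/\sqrt\gamma,\qquad\chi_j=\sqrt{\xi_j^2+4}.
\]
Then, $a_{j+1}=(1-\alpha_j)a_j+\alpha_j\chi_j\geq2$ and $4p_js_j=a_j^2-\xi_j^2$. Hence,
\[
4\alpha_j(1-p_js_j)=\alpha_j(\chi_j^2-a_j^2)=a_{j+1}^2-a_j^2+\frac{1-\alpha_j}{\alpha_j}(a_{j+1}-a_j)^2.
\]
Let $a_0$ and $a_0+\Delta$ be the initial and final values of $a$ on a non-empty segment, the latter taken before a possible reset. Let $\ell=\sum_j\alpha_j$. By $\alpha_j\leq\frac12$ and the Cauchy-Schwarz inequality, the contribution $\mathcal D$ of the segment satisfies
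\begin{equation}\label{diss}
\mathcal D\geq(a_0+\Delta)^2-a_0^2+\frac{\Delta^2}{2\ell}.
\end{equation}

At the beginning of the segment, $P/\sqrt\gamma=S\sqrt\gamma=:\rho_0$. At iteration $j$, these two quantities increase by
\[
\alpha_j\frac{a_j\pm\xi_j}2=\alpha_j\frac{\chi_j\pm\xi_j}2-\frac{a_{j+1}-a_j}2.
\]
Thus, their final values are $w+X_\pm$, where $w=\rho_0-\Delta/2$ and $X_\pm=\sum_j\alpha_j(\chi_j\pm\xi_j)/2>0$. Since $\chi_j^2-\xi_j^2=4$, the Cauchy-Schwarz inequality gives $X_+X_-\geq\ell^2$. Moreover, $X_++X_-=\sum_j\alpha_j\chi_j=\Delta+\sum_j\alpha_ja_j$. At the end of the segment, we then have
\begin{equation}\label{endprod}
PS\geq w^2+w\sum_j\alpha_j\chi_j+\ell^2=\rho_0^2-\frac{\Delta^2}4+w\sum_j\alpha_ja_j+\ell^2.
\end{equation}
In particular, $PS\geq(w+\ell)^2$ if $w\geq0$. We distinguish three cases.

\emph{First segment, ending with a reset.} Here $a_0=2$, $\rho_0\geq2\rho$, and finally $PS=(\rho+\ell/2)^2$. This rules out $w\geq\rho$, so that $\Delta>2\rho$. By \eqref{diss}, $\mathcal D\geq4\rho^2+8\rho$.

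\emph{Segment between two resets.} Here $a_0=2+\rho$, $\rho_0\geq\rho$, and finally $PS=(\rho_0+\ell/2)^2$. This rules out $w\geq\rho_0$. Hence, $\Delta>0$ and $\mathcal D\geq\Delta^2(1+\frac1{2\ell})$. We claim that $\mathcal D\geq\rho^2$, which is clear if $\Delta\geq\rho$. Otherwise, $w\geq\rho_0/2$. By induction, $a_j\geq2+\rho\prod_{l<j}(1-\alpha_l)$, and thus
\[
\sum_j\alpha_ja_j\geq2\ell+\rho(1-e^{-\ell})\geq2\ell+\frac{\rho\ell}{1+\ell}.
\]
By substituting in \eqref{endprod}, we get
\[
(\rho_0+\ell/2)^2\geq\rho_0^2-\frac{\Delta^2}4+\rho_0\ell+\frac{\rho^2\ell}{2(1+\ell)}+\ell^2.
\]
Therefore, $\Delta^2\geq2\rho^2\ell/(1+\ell)$ and $\mathcal D\geq\rho^2(1+2\ell)/(1+\ell)\geq\rho^2$.

\emph{Last segment, not ending with a reset.} Since $a\geq2$, \eqref{diss} gives $\mathcal D\geq0$ if $E_i=0$. Otherwise, it gives $\mathcal D\geq-\rho^2-4\rho$, and the first and last segments together contribute at least $3\rho^2$.

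The claim follows by summing over the segments.
\end{proof}

\begin{theorem}\label{th:l}
L-DR performs an epoch with at most $56\sqrt N$ resets and $112\sqrt N+1$ iterations. In the three instances of Section \ref{sec:ps}, the accuracy of Proposition \ref{prop} is thus reached with $k$ factorizations, $O(k\sqrt N)$ back-substitutions, and $O(kN^{3/2})$ further operations.
\end{theorem}
\begin{proof}
Let $E$ be the number of resets up to some iteration. By Lemma \ref{lem:reset},
\begin{equation}\label{sumgap}
\sum_j\alpha_jp_j^Ts_j\leq N\tau-\rho^2E/4.
\end{equation}
By \eqref{psi}, \eqref{centered} and \eqref{floor},
\[
0\leq\Psi(P,S)\leq14\rho N+N\tau-\rho^2E/4.
\]
Hence, $E\leq112N/\rho=56\sqrt N$. Each iteration contains a reset, has $\alpha=\frac12$, or is the last one. At most $28\rho=56\sqrt N$ iterations have $\alpha=\frac12$, which proves the first bounds. Property (E1) follows from \eqref{sumgap} and the convexity of the gap. At the end, $(\bar p',\bar s')=(P,S)/(16\rho)$ and $P_iS_i\geq(8\rho)^2$, which is (E2).

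In the three instances, Step 3 consists of $O(N)$ operations and of a linear system with matrix
\[
Q+D,\qquad\begin{pmatrix}\Gamma^{-1}&A^T\\A&0\end{pmatrix},\qquad W+\Gamma^{-1},
\]
respectively. This matrix is non-singular for all $\gamma>0$, and a reset changes one diagonal entry. We factorize its initial value $Z$. Later, the matrix is $Z+F\Sigma F^T$, where $\Sigma$ is diagonal and $F$ collects $O(\sqrt N)$ coordinate vectors. With $Y=F^TZ^{-1}F$, the solution for a right-hand side $v$ is
\[
Z^{-1}\left[v-F\Sigma(I+Y\Sigma)^{-1}F^TZ^{-1}v\right].
\]
Here $\det(I+Y\Sigma)=\det(Z+F\Sigma F^T)/\det Z\neq0$.

We store $Y$ and $(I+Y\Sigma)^{-1}$, which have $O(N)$ entries. Then, an iteration costs two back-substitutions and $O(N)$ operations. A new index is first appended with a zero entry in $\Sigma$. This requires one solve with $Z$, one with $Z^T$, and a block triangular extension of the stored inverse. Changing an entry of $\Sigma$ is a rank-one update. Thus, each reset also costs at most two back-substitutions and $O(N)$ operations.
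\end{proof}
The number of solves in Theorem \ref{th:l} has the same order as in path-following methods \cite{ren88}, while the number of factorizations is smaller by a factor of order $\sqrt N$.

\section{Dynamic regret analysis}\label{sec:reg}
We return to the time-varying Problem \eqref{prob}, and we allow one epoch per sample. The online algorithm, denoted by O-CDR, works in blocks of $k$ samples. During $[jk,(j+1)k)$, it runs Algorithm \ref{alg:outer} on $f_{jk}$, with the epochs of Algorithm \ref{alg:cdr}. The result is played at the times $t=(j+1)k,\dots,(j+2)k-1$. For $t<k$, it plays $x_t=0$. Each sample costs one inversion and $O(n^2\log^2n)$ operations.

\begin{theorem}\label{th:reg}
O-CDR has the following dynamic regret bounds.
\begin{itemize}
\item[(a)] Assume that the eigenvalues of $Q_t$ lie in $[\sigma,M_Q]$ with $\sigma>0$, that $\|\phi_t\|_2\leq M_\phi$, and that $\|\xmin_t\|_2\leq M$, for all $t$. Let $k$ be the least positive integer such that $4^k\geq80n\lambda T^2/(\sigma M)$. Then,
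\[
\reg\leq k\left(2M_QM+M_\phi+\lambda\sqrt n\right)\left(M+2\sum_{t=1}^T\|\xmin_t-\xmin_{t-1}\|_2\right).
\]
\item[(b)] Let $f_t(x)=\frac12\|y_t-A_tx\|_2^2+\lambda\|x\|_1$, with arbitrary $A_t$ and $\|y_t\|_2^2\leq2\lambda M$. Let $k=\lceil\log_4(40nT)\rceil$. Then,
\[
\reg\leq k\left(\lambda M+4\sum_{t=1}^TV_t\right),\qquad V_t:=\max_{\|x\|_1\leq2M}|f_t(x)-f_{t-1}(x)|.
\]
\end{itemize}
\end{theorem}
\begin{proof}
For $t\geq k$, let $t'$ be the index of the problem from which $x_t$ is computed. Then, $t-t'<2k$, and each integer belongs to at most $2k$ of the intervals $(t',t]$.

(a) By \eqref{fgap} and strong convexity, $\|x_t-\xmin_{t'}\|_2\leq M/T$. Hence,
\[
\|x_t-\xmin_t\|_2\leq\frac MT+\sum_{t'<l\leq t}\|\xmin_l-\xmin_{l-1}\|_2.
\]
For $t<k$, the error is at most $M$. All the actions lie in the Euclidean ball of radius $2M$, where $f_t$ is Lipschitz continuous with constant $2M_QM+M_\phi+\lambda\sqrt n$. The bound follows by summing over $t$.

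(b) Since $\lambda\|x\|_1\leq f_t(x)$ and $f_t(0)\leq\lambda M$, we have $\|\xmin_t\|_1\leq M$. By \eqref{fgap}, $f_{t'}(x_t)\leq\min f_{t'}+\lambda M/T$, and thus $\|x_t\|_1\leq2M$. Therefore,
\[
f_t(x_t)-f_t(\xmin_t)\leq f_{t'}(x_t)-f_{t'}(\xmin_t)+2\sum_{t'<l\leq t}V_l\leq\frac{\lambda M}T+2\sum_{t'<l\leq t}V_l.
\]
For $t<k$, the regret is at most $\lambda M$ per step. We conclude by summing over $t$.
\end{proof}
Compared with \cite[Theorem 1]{fos20}, the bound in (a) depends on $\sigma$ only through $k$, which is logarithmic. Moreover, it does not involve the path length of the DR fixed points. The bound in (b) requires no strong convexity, and is expressed in terms of the variation of the costs.

\section{Conclusions}
In this work, we prove that one matrix inversion, followed by nearly linear work, reduces the error bound of any quadratic problem with $\ell_1$ regularization by a constant factor. The same holds for linear programs and monotone linear complementarity problems. For tracking, this replaces a polynomial dependence on the strong convexity with a logarithmic one, at essentially the cost per sample of O-DR. The analysis is in exact arithmetic, its constants are not optimized, and we have not tested the algorithms numerically. Finite-precision behavior and distributed implementations remain to be studied.

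\end{document}
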